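# Bounded Verification of Model Transformations: A Five-Level Cutoff Theorem for DSLTrans

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded model checking proves a property of a model transformation only when the bound is a *cutoff*, that is, a size within which a counterexample exists if one exists at all. Lúcio recently gave a cutoff for DSLTrans. It assumes positive properties, no indirect links, and mandatory associations that force only boundedly many elements.

This paper determines what happens without these three assumptions. We allow arbitrary multiplicities, source-side indirect links along containments, and properties that may express absence or uniqueness. Rules fire once for every resolution of their backward links. We give each source metamodel a decidable *rank* and measure a specification by its *width* $w$, a bound on the number of source elements behind one pattern match. With at most $2^w$ attribute values per class, the best possible cutoff is linear in $w$ at rank 0. It is singly, doubly or triply exponential in $w^{\Theta(1)}$ at ranks 1, 2 and 3, and has no computable bound at rank $\infty$. No other behavior occurs.

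We prove two further results. Under Lúcio's closure assumption, and for preconditions that do not depend on indirect links, we give a cutoff formula that is attained. If negative application conditions are allowed, or if ambiguous backward links block a rule, then for finite attribute domains a computable cutoff exists exactly when the source models have bounded treewidth.

## 1 Introduction

A model transformation must be correct on infinitely many inputs, while a solver can inspect only inputs of bounded size. A cutoff theorem connects the two. **DSLTrans** [2] is a natural subject for such a theorem, since its rules are arranged in finitely many layers and only add target structure.

### 1.1 Previous Cutoff Results

The first verifiers for DSLTrans enumerated symbolic combinations of rules [3, 4]. Lúcio [1, Theorem 4.1] replaced this enumeration by a cutoff for local, non-recursive transformations (F-LNR) and bounded positive properties (G-BPP). His bound is the minimum of

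$$c(m+p)d'(a+1),\qquad p(1+mr)d'(a+1),\qquad p\,(1+(m-1)rd)(a+1).$$

Here $c$ and $r$ count relevant classes and rules, $m$ and $p$ bound the sizes of rule and property patterns, $d$ is the dependency depth, and $d'=\max(d,1)$. The parameter $a$ bounds the number of elements that mandatory associations force per retained element. To our knowledge this is the only earlier cutoff theorem for the language.

That theorem excludes indirect links, absence and uniqueness properties, and negative application conditions (NACs). It also needs $a$ to be finite, which fails for a circular list or for a syntax tree with mandatory operands.

**What is inherited.** The language, the monotonicity argument and the closure step come from [1]. For G-BPP properties, Lemma 5.3 of [1] already states, with a sketch, that the closure of the precondition match suffices. We claim no novelty for that case of Theorem 4.1 below. Our main result concerns the situations in which no small submodel of a counterexample need exist, so that a new model has to be built.

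### 1.2 Contributions of This Paper

1. **A five-level cutoff theorem** (Theorem 4.4). For every source metamodel given by multiplicities, inheritance and containment, we determine the growth of the best cutoff for monotone rules over finite attribute domains. Upper and lower bounds agree up to a polynomial in the top exponent. The setting of [1] lies in the lowest level.
2. **An attained formula for finite closure** (Theorem 4.1). It covers absence and uniqueness properties and arbitrary attribute domains, provided the precondition does not depend on indirect links.
3. **The boundary for non-monotone rules** (Theorem 5.1). Over finite attribute domains, bounded treewidth is necessary and sufficient. This also shows that the word "unique" in the firing rule of [1] cannot be read as a blocking condition.

### 1.3 Paper Organization

- Section 2 presents the running example.
- Section 3 defines the language and the properties.
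- Section 4 states the cutoff theorem and its claim boundary.
- Section 5 treats non-monotone rules.
- Sections 6–8 cover related work, threats to validity and conclusions.
- Appendices A–C contain the full derivations.

## 2 Running Example: Packages and Types

Start with packages that contain classes, each class lying in exactly one package. Indirect links may follow every containment. Small edits take this metamodel through all five levels. In the table, an end of an association is unconstrained unless a multiplicity is mentioned.

| Metamodel | Definition | Best cutoff |
|---|---|---|
| $MM_0$ | Packages contain classes. | linear |
| $MM_1$ | $MM_0$, and packages may contain packages. | exponential |
| $MM_2$ | $MM_1$, and each package contains exactly one type. A type is a primitive, or an array containing exactly one type. | doubly exponential |
| $MM_3$ | $MM_2$, and a type may be a pair, containing exactly one left and one right type. | triply exponential |
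| $MM_\infty$ | $MM_1$, and each package refers to exactly one person, its owner. | not computable |

Section 4.4 justifies these entries.

## 3 The DSLTrans Fragment for Verification

### 3.1 Foundational Definitions

**Definition 3.1 (Metamodel and Model).** A metamodel has finitely many concrete classes and associations. A *role* is an association $e$ or its inverse $e^-$, with $(e^-)^-=e$. A link $(x,e,y)$ makes $y$ an $e$-neighbor of $x$, and $x$ an $e^-$-neighbor of $y$. Each class $C$ and role $\rho$ have a lower bound $\ell(C,\rho)$ and a possibly infinite upper bound. Some associations are *containments*, and some containments are *navigable*. A role or link is navigable if its association is.

A *model* is a finite typed graph in which:

- each element has, for each role, a number of neighbors within the bounds of its class;
- each element has at most one incoming containment link, whose origin is its *container*;
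- containment links form no directed cycle.

We write $x\leadsto y$ if a nonempty directed path of navigable links leads from $x$ to $y$.

Upper bound zero expresses typing. Inheritance is expressed by copying bounds to the concrete subclasses. We assume that a nonempty model exists. Attributes belong to the specification: each element carries one value, from a domain that depends on its class.

**Definition 3.2 (Pattern).** A pattern has source and target vertices, each with a set of admissible classes. It may have direct links on either side, indirect links between distinct source vertices, trace links from source to target vertices, and a guard on attribute values. A *match* is an injective map that respects all of these, with indirect links read as $\leadsto$.

**Definition 3.3 (Transformation and Firing).** A transformation $T$ is a sequence of layers of rules. A rule has a source-side match pattern, an apply graph, and backward links from apply vertices to match vertices.

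A *firing* consists of a rule, a match, and a *resolution*. The resolution assigns to each backward-linked apply vertex a type-compatible target element of an earlier layer, traced from the required source elements. The firing creates the other apply vertices and the apply links. Each new element is traced from all matched elements, and its attribute value is a function of theirs. We write $T(M)$ for the source, target and traces together.

Every resolution gives a firing. This agrees with Definition 3.4 of [1] whenever no backward link has two candidates, and it is the reading used in the proof given there. Section 5 treats the other reading.

### 3.2 Properties and Width

**Definition 3.4 (Property).** A property $P$ consists of a pattern $\mathit{Pre}$ and a possibly empty list of *postconditions*, which are patterns containing $\mathit{Pre}$. A model $M$ is a *counterexample* to the specification $(T,P)$ if some match of $\mathit{Pre}$ in $T(M)$ extends to no postcondition.

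G-BPP properties have a source-only precondition, one postcondition and no indirect links. The empty list expresses absence. Uniqueness is the absence of two distinct witnesses.

**Definition 3.5 (Width).** Suppose rules have at most $m\ge1$ match vertices and at most $b$ backward-linked apply vertices. Let $d$ bound the number of steps in a chain of backward dependencies, and put

$$\omega=1+(m-1)(1+b+\dots+b^d).$$

A pattern with $s$ source vertices, and $t$ target vertices and target links in total, has *width* $s+\omega t$. The width of a specification is the largest width of a pattern of $P$.

A transformation can be run on any attributed typed graph $G$ equipped with a relation $\leadsto$. Write $G[S]$ for the restriction of $G$, including this relation, to a set $S$. An *embedding* is an injective map that preserves classes, attribute values, links and $\leadsto$. It need not preserve the absence of links.

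**Lemma 3.6 (Locality).**

(a) An embedding $G\to G'$ extends to an embedding $T(G)\to T(G')$ that preserves traces.

(b) A match of a pattern $Q$ in $T(G)$ is already a match in $T(G[S])$, for a set $S$ of size at most the width of $Q$. We call $S$ its *support*.

*Proof.* Name each target element by the firing and apply vertex that create it. By induction on layers, an embedding renames distinct firings to distinct firings. This proves (a).

Define the support of a firing as its matched elements together with the supports of the firings that created its resolved elements. The firing also occurs on the restriction of $G$ to this support. Each of the at most $b$ earlier supports contains a matched element. The support sizes at depth $i$ therefore satisfy $\omega_0\le m$ and $\omega_{i+1}\le m+b(\omega_i-1)$, so they are at most $\omega$. For (b), take the matched source elements and the support of one creating firing for each target vertex and target link. ∎

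## 4 The Cutoff Theorem

### 4.1 Metamodels with Finite Closure

A metamodel has *closure arity at most $a$* if every set $S$ of elements of a model lies in an induced submodel with at most $(a+1)|S|$ elements. This is the assumption used in inequality (5) of [1].

**Theorem 4.1 (Finite Closure).** Let the closure arity be at most $a$, and let $\mathit{Pre}$ have width $k$ and no indirect link. If $\mathit{Pre}$ has a target vertex, assume also that $T$ has no indirect link. For arbitrary attribute domains, $(a+1)k$ is a cutoff.

The bound is attained for all $a,d\ge0$, all $m,b\ge1$, and all numbers of source and target vertices in $\mathit{Pre}$.

*Proof.* Let $\mu$ be a violating match in $T(M)$ with support $S$. Choose an induced submodel $M'\supseteq S$ with at most $(a+1)k$ elements. The graphs $M'[S]$ and $M[S]$ differ at most in $\leadsto$, on which $\mu$ does not depend. Hence $\mu$ is a match in $T(M')$. By Lemma 3.6(a), an extension there would be an extension in $T(M)$.

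For tightness, take a precondition without links and no postcondition. Give each source vertex its own class. For each target vertex take a complete $b$-ary tree of rules of depth $d$. Every rule of the tree matches one element of a class shared by that tree, and $m-1$ elements of classes used by no other rule. It creates an element of its own target class, and it resolves the outputs of its children through the shared element. The target vertex asks for the output of the root.

A match now needs elements of $k$ different classes. Let each of these classes require $a$ neighbors in its own unconstrained helper class. The smallest counterexample has $(a+1)k$ elements. ∎

For G-BPP the bound is $(a+1)|V_{\mathit{Pre}}|$, even when rules use indirect links. It never exceeds the three formulas of [1]. With the parameters of the worked example there, it is 6 instead of 102.

### 4.2 The Rank of a Metamodel

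A *star* $(C;\rho_1,\dots,\rho_j)$ is a class with a multiset of roles. It is *feasible* if some model has a $C$-element with, for every $\rho$, at least as many $\rho$-neighbors as $\rho$ has occurrences. It *owes* $\rho$ if $\rho$ occurs fewer than $\ell(C,\rho)$ times. Adding an owed role to a feasible star keeps it feasible.

An *arrival* is a pair $(\rho,C)$ such that $(C;\rho^-)$ is feasible. It describes reaching a $C$-element along $\rho$. We define two digraphs on the arrivals. An arc $(\rho,C)\to(\rho',C')$ is

- *forced* if $(C;\rho^-)$ owes $\rho'$;
- *climbing* if $\rho$ and $\rho'$ are inverses of navigable associations and $(C;\rho^-,\rho')$ is feasible.

**Definition 4.2 (Spine and Shoot).** A *spine* is a nonempty closed walk whose arcs are all forced or all climbing. A *site* is an arc of a spine. A *shoot* of the site $(\rho,C)\to(\rho',C')$ is an arrival whose role is owed by $(C;\rho^-,\rho')$. An arrival is *lateral* if it can be reached from a shoot by zero or more forced arcs.

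Informally, a spine is a path that a specification can force to be long, and a shoot starts a side branch that can be forced all along it.

**Definition 4.3 (Rank).** A metamodel has

- a *comb* if an arrival $q$ lies on a forced spine with only navigable roles, and $q$ is lateral or also lies on a forced spine with a non-navigable role;
- a *fork* if a site $q\to q'$ of a forced spine has a shoot from which $q$ can be reached by zero or more forced arcs;
- a *ladder* if there is a lateral arrival $(\rho,C)$ together with either
  - (L1) a lateral arrival $(\sigma,C)$, possibly the same one, with $(C;\rho^-,\sigma^-)$ feasible, or
  - (L2) a site $(\sigma,C)\to(\sigma',C')$ with $(C;\rho^-,\sigma^-,\sigma')$ feasible.

Its *rank* is $\infty$ if it has a ladder. Otherwise the rank is 3 if it has a fork, otherwise 2 if it has a comb, otherwise 1 if it has a spine, and otherwise 0.

The rank is computable. Feasibility of a star is a finite satisfiability question in two-variable logic with counting, with one binary predicate interpreted as the parent relation of an unranked forest. That problem is decidable [12], and the rest is graph search.

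We will use the following fact twice:

> **(D)** If a forced spine has only navigable roles, then they are all associations or all inverses.

Otherwise some forced arc would lead from an association to an inverse, and a star with two containers would be feasible.

### 4.3 Theorem Statement and Proof Outline

Fix a metamodel $MM$. Consider the specifications over $MM$ that have width at most $w$, have at most $2^w$ attribute values per source class, and have a counterexample. Let $K_{MM}(w)$ be the supremum of the sizes of their smallest counterexamples. Put $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

**Theorem 4.4 (Five-Level Cutoff Theorem).** Let $MM$ have rank $\kappa$.

1. If $\kappa=0$, then $K_{MM}(w)=\Theta(w)$. The upper bound holds for arbitrary attribute domains.
2. If $\kappa\in\{1,2,3\}$, then
$$\exp_\kappa(\Omega(w))\ \le\ K_{MM}(w)\ \le\ \exp_\kappa\big(w^{O(1)}\big).$$
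3. If $\kappa=\infty$, then no computable function bounds $K_{MM}$, and verification over $MM$ is undecidable.

The constants depend only on $MM$. The lower bounds in items 2 and 3 use one layer and a fixed number of attribute values per instance family in item 2, and one layer and finite attribute domains in item 3. If no association is navigable, these specifications lie in F-LNR × G-BPP.

*Proof outline.* The full proof is in Appendices A and B. It has four stages.

1. **Sparse witness.** Start from the support of a violation, and add its navigable ancestors and its mandatory links. Without a ladder, the result is a forest apart from $O(w)$ elements (Lemma A.1).
2. **Excision.** If two nested subtrees look alike to the property, replace the larger by the smaller. This gives the upper bounds (Appendices A.2–A.4).
3. **Forcing.** Conversely, a specification can force long paths along spines and branches along shoots. Such a partial structure can always be completed to a model (Lemmas B.1 and B.2).
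4. **Encoding.** A spine holds one register, a comb holds a chain of registers, and a fork holds a tree of registers. A ladder encodes Post's correspondence problem (Appendices B.3 and B.4).

### 4.4 Significance

For finite attribute domains, bounded checking can be made complete exactly on the metamodels without a ladder. Finite closure arity without navigable associations gives a linear cutoff by Theorem 4.1. Hence the setting of [1] lies within rank 0. A circular list has no finite closure arity, but it has rank 1 and therefore a singly exponential cutoff.

In the running example, $MM_0$ has no spine. In $MM_1$, package nesting is a climbing spine without shoots. In $MM_2$, the mandatory type is a shoot leading to the forced spine of arrays, which gives a comb. No forced site has a shoot until pairs are added in $MM_3$, where they give a fork.

Neither $MM_2$ nor $MM_3$ has a ladder, because each star in (L1) or (L2) would need two containers. In $MM_\infty$ the owner is a shoot, and two packages may share an owner. This is (L1).

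### 4.5 Claim Boundary

**What is proved.** Theorem 4.4 covers all metamodels of Definition 3.1, the firing rule of Definition 3.3, and the properties of Definition 3.4.

**What is not claimed.** We do not treat indirect links in the target or along non-containment associations, deletion, or additional OCL invariants. Cutoffs count source elements, and target multiplicities are not imposed. The polynomial in item 2 is not determined exactly.

## 5 Non-Monotone Rules

A *NAC* is a source pattern that extends the match pattern of a rule and prevents firing when the match extends to it. Under the *blocking reading* of backward links, a rule fires only if each backward link has exactly one candidate. Both features invalidate Lemma 3.6.

**Theorem 5.1 (Treewidth Boundary).** Fix a metamodel and consider finite attribute domains. Allow NACs, or adopt the blocking reading, or both.

1. If the models have bounded treewidth, verification is decidable and a cutoff can be computed from the specification.
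2. Otherwise verification is undecidable and there is no computable cutoff. This holds already for G-BPP properties and two layers without indirect links.

The proof is in Appendix C.

Consider one class with one unconstrained association. Its closure arity is 0, and its models have unbounded treewidth. The formulas of [1] are computable, so they are not cutoffs under the blocking reading. Theorem 4.1 of [1] therefore needs the reading of Definition 3.3, or a guarantee that resolutions are never ambiguous.

## 6 Related Work

**Verification of transformations.** Boneva et al. [8] prove that type checking and equivalence of graph transformations under participation constraints are EXPTIME-complete. Their rules use acyclic path queries and homomorphic matching, and their proof also works with sparse models. Amarilli and Benedikt [9] decide finite query answering under unary inclusion and functional dependencies, again without inequalities. DSLTrans matches are injective, and this is what makes ladders undecidable. Inequalities are a known source of undecidability for lightweight ontologies [11] and data trees [10].

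**Small-model results.** The argument for Theorem 4.1 is the standard one for stratified many-sorted logic [5], applied to supports of firings. Elad and Shoham [6] obtain decidability with self-loops at one sort, using symbolic representations of possibly infinite models. Immerman et al. [7] study the decidability boundary for $\exists\forall$ logics with transitive closure. We know of no earlier classification of individual metamodels by cutoff growth.

**Techniques.** Excision is the pumping argument for tree automata. Comparing addressed bits by patterns is a standard device, used for example in the 2EXPTIME-hardness of containment over trees [10]. Edge switching in disjoint copies is a standard finite-model construction. Theorem 5.1 follows the pattern of Seese's theorem [15]. What is new here is the rank, the structure of witnesses in Lemma A.1, and the proof that these devices give matching bounds on every metamodel.

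## 7 Threats to Validity

**Internal validity.** The proofs have not been mechanized.

**External validity.** The bounds are worst-case bounds for a fixed metamodel. A particular specification may have a much smaller cutoff, and we report no experiments.

**Construct validity.** Width can be exponential in the number of layers. The dependence on specification size may therefore be larger than the dependence on $w$.

## 8 Conclusion and Future Work

For the monotone rules studied here, four finite configurations in the source metamodel determine whether the best cutoff is linear, singly, doubly or triply exponential, or not computable. Open directions include:

- the exact polynomials at ranks 1–3;
- indirect links along arbitrary associations;
- restrictions on specifications that restore a cutoff in the presence of a ladder.

## Appendix A. Cutoff Bound Derivations

Fix a metamodel of finite rank $\kappa$. Let $\nu$ be its number of arrivals and put $\Delta=2+\max_C\sum_\rho\ell(C,\rho)$.

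Fix a counterexample $M$ and a violating match $\mu$ with support $S$, so that $|S|\le w$. A *witness* is a model $M'\supseteq S$ with $M'[S]=M[S]$ in which $\mu$ has no extension. Every witness is a counterexample.

In a rooted forest, *descending* means moving away from the root. This need not be the direction of containment.

### A.1 The Shape of a Witness

**Lemma A.1 (Sparse Witness).** There are a witness $M'$, a rooted spanning forest $F$ of $M'$, and a set $X\supseteq S$ of $O(w)$ elements with the following properties.

- **(W1)** The roots lie in $X$. Each element has at most $\Delta$ children. Every link outside $F$ has both ends in $X$.
- **(W2)** If $\kappa\le2$, elements have *grades* in $\{1,\dots,\nu+1\}$. No child has a larger grade than its parent, and at most one has the same grade.
- **(W3)** If $\kappa\le1$, there are $O(w)$ disjoint descending paths outside $X$, called *highways*. The links of each highway are navigable and all point the same way. Any descending path of navigable links that avoids $X$ and the highways has at most $\nu$ links.

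If $\kappa=0$, then $|M'|=O(w)$.

*Proof.* **Construction.** Start with $S$ and the links among its elements. Add links of $M$, with their endpoints, in two phases.

1. *Climbing.* While a present element has an incoming navigable link that is not present, add that link.
2. *Repair.* While a present element of class $C$ has fewer than $\ell(C,\rho)$ $\rho$-neighbors, add one of its missing $\rho$-links.

The result $M'$ is a model that embeds in $M$. The first phase ensures $M'[S]=M[S]$. So $M'$ is a witness by Lemma 3.6.

An added link *leaves* the element for which it was added, and it has an arrival at its other end. If that end is new, the link *enters* it and is put in $F$. Otherwise the link is a *collision*. At most $\Delta$ links leave an element, and at most one of them is a climbing link. Climbing links leave only elements of $S$ and elements entered by climbing links.

Let $v$ be entered with arrival $q=(\rho,C)$. A repair link leaving $v$ gives a forced arc from $q$. Two consecutive climbing links give a climbing arc. We also have:

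> **(∗)** If a link of role $\rho'$ and a different repair link of role $\rho''$ both leave $v$, then $(C;\rho^-,\rho')$ owes $\rho''$.

For $\rho'\ne\rho''$, the forced arc gives this. For $\rho'=\rho''$, the later of the two links is a repair link, added when the other one and the entering link were already present.

If $\kappa=0$, both digraphs are acyclic. Descending paths then have at most $2\nu$ links, so $|M'|\le|S|\Delta^{2\nu+1}$.

**Irregular elements.** Call a repair link *lateral* if its arrival is lateral. All other added links are *trunk links*. An element outside $S$ is *regular* if

- (a) it is entered by a lateral link, or
- (b) it is entered by a trunk link and left by a link of the same phase, and the two arrivals lie in one strongly connected component of that phase's digraph.

All other elements, including those of $S$, are irregular.

In case (a), all leaving links are lateral. In case (b), the two arrivals form a site. The leaving link named in (b) is a trunk link, since otherwise the entering link would be lateral too. All other leaving links are lateral by (∗).

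Consider the maximal paths of trunk links that start in $S$, where a collision ends a path. They cover all trunk links and all irregular elements, and they branch only at irregular elements. At an inner irregular element, such a path changes phase or changes component. It therefore passes at most $2\nu+2$ irregular elements, so there are at most $|S|\Delta^{2\nu+2}$ such paths. Hence there are $O(w)$ irregular elements and $O(w)$ trunk collisions.

A lateral collision cannot end at a regular element. In case (a) this would give (L1), and in case (b) it would give (L2), because the required star would occur in $M$. Two lateral collisions with the same end would also give (L1). So there are $O(w)$ collisions in total. Let $X$ consist of the irregular elements and both ends of every collision. This proves (W1).

**Grades.** Number the components of the forced digraph within $\{1,\dots,\nu\}$ so that arcs never increase the number. An element entered by a repair link gets the number of its arrival's component. All other elements get $\nu+1$.

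An element of grade $\nu+1$ has at most one child of that grade. If an element of smaller grade had two children of its own grade, one would give a site of a forced spine. By (∗), the other would give a shoot leading back to that site. This is a fork, so (W2) holds for $\kappa\le2$.

**Highways.** The elements outside $X$ that are entered by trunk links are regular of kind (b). They form disjoint maximal descending paths. Each starts at a child of an element of $X$, so there are $O(w)$ of them. Along each path the entering arrivals stay in one component.

Call such a path a highway if its component has only navigable roles. This includes all paths from the climbing phase. The links of a highway point the same way, by definition in the climbing phase and by (D) in the repair phase.

Suppose a descending path of $\nu+1$ navigable links avoids $X$ and the highways. Its links are repair links, and some arrival $q$ occurs twice. So $q$ lies on a forced spine with only navigable roles. If $q$ is lateral, we have a comb. Otherwise $q$ enters an element of one of the maximal paths above, and that path is not a highway. The component of $q$ then contains a non-navigable role, which again gives a comb. This proves (W3). ∎

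This gives the upper bound for rank 0. For ranks 1–3, choose a witness with the fewest elements among those satisfying the applicable conditions (W1)–(W3), with this $X$ and with no more highways.

### A.2 Excision

For $v\notin X$, let $F_v$ be the subtree rooted at $v$, with forest links only, and put $X_v=X\cap F_v$. The *interface* of $v$ consists of:

- the arrival with which $v$ is entered, and its grade if defined;
- the set $X_v$;
- the ordered pairs in $X_v\cup\{v\}$ joined within $F_v$ by a directed containment path, and those joined by a directed navigable path.

Interfaces are compared by identifying the roots. There are $2^{O(w^2)}$ of them.

**Lemma A.2 (Excision).** Let $u$ be a proper ancestor of $v$ in $F$, both outside $X$ and with equal interfaces. Form $M''$ by deleting $F_u\setminus F_v$ and redirecting to $v$ the link that entered $u$. Then $M''$ is a model, $M''[S]=M'[S]$, and (W1) and (W2) are preserved.

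*Proof.* No element of $X$ is deleted. Let $B$ consist of the links of $M'$ outside $F_u$. By (W1), these touch $F_u$ only in $X_u\cup\{u\}$. Thus $M'$ is $B$ glued to $F_u$, and $M''$ is $B$ glued to $F_v$. All degrees are unchanged, and (W1) and (W2) persist.

Take a containment cycle, or a navigable path between elements of $S$. It splits into pieces in $B$ and pieces in the subtree. The latter run between the subtree's root and its elements of $X$. Since the interfaces are equal, these pieces can be exchanged in either direction. So $M''$ has no containment cycle, and $\leadsto$ is unchanged on $S$. ∎

By Lemma 3.6, $M''$ is a witness provided that

> **(†)** for every set $Y$ of at most $w$ elements of $M''$, some embedding $M''[S\cup Y]\to M'$ fixes $S$.

Indeed, we may take $Y$ to be the support of a supposed extension of $\mu$.

We will convert depth into size as follows. A tree with $D$ levels has at most $\Delta^D$ elements by (W1). Under (W2) it has at most

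$$(2\Delta D)^{\nu+1}\tag{1}$$

elements. To see this, note that the elements with the root's grade form a path, and all subtrees hanging from that path have smaller grade. The maximal sizes $z_g$ for root grade at most $g$ thus satisfy $z_g\le D(1+\Delta z_{g-1})$, with $z_0=0$.

### A.3 Ranks 2 and 3

The *profile* of $v$ is the set of isomorphism types of the graphs $F_v[X_v\cup\{v\}\cup Y]$ with $Y\subseteq F_v$ and $|Y|\le w$. Here $\leadsto$ is computed inside $F_v$, and the root and the elements of $X_v$ are named. These graphs have $O(w)$ elements, so there are $2^{O(w^2)}$ types and $\exp_2(O(w^2))$ profiles.

Suppose $u$ and $v$ in Lemma A.2 also have equal profiles. Given $Y$, map $(Y\cap F_v)\cup X_v\cup\{v\}$ into $F_u$ by an isomorphism supplied by the profiles, and fix all elements outside $F_v$. This map is injective and preserves attribute values and links.

A navigable path between elements of $S\cup Y$ splits into pieces in $B$ and pieces in $F_v$. The latter run between mapped elements, so the map preserves $\leadsto$. Thus (†) holds, contradicting minimality.

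Consequently $F$ has $\exp_2(O(w^2))$ levels. With at most $|X|$ roots, the witness has size $\exp_3(O(w^2))$ at rank 3. By (1), it has size $\exp_2(O(w^2))$ at rank 2.

### A.4 Rank 1

Let $W=c_0w^4\ge\nu+2$, where $c_0$ is a sufficiently large constant. The *window* of $v$ is the isomorphism type of the part of $F_v$ at depth at most $W$. It includes attribute values and marks for membership in $X$ and in each highway. By (1), a window has $w^{O(1)}$ elements, so there are $2^{w^{O(1)}}$ windows.

Suppose $u$ and $v$ in Lemma A.2 have equal windows and are at distance greater than $W$. Let $\psi$ be an isomorphism from the window of $v$ to that of $u$. The window of $u$ lies in the deleted part, so neither window meets $X$.

**Highways survive.** If $u$ is on a highway, then $v$ is on the same one, and the excision shortens it. Otherwise neither is on a highway, and each highway is kept whole or deleted whole.

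**Transporting small sets.** Let $Z$ be a set of at most $W$ elements of $M''$. Call $z\in Z\cap F_v$ *near* if the whole path from $v$ to $z$ lies in $Z$. Define $\varphi:Z\to M'$ as $\psi$ on near elements and the identity elsewhere.

The images of near elements lie in the deleted part, so $\varphi$ is injective. It fixes $Z\cap X$ and preserves classes, attribute values and marks. It also preserves links and the parent relation. Indeed, a link within $Z$ at a near element either joins two near elements or is the link entering $v$, which maps to the link entering $u$.

Finally, $\varphi$ preserves the order along each highway. The elements of $Z$ on a highway occur in three consecutive groups: those outside $F_v$, the near ones, and the remaining ones in $F_v$. If the second group is nonempty, the images of the groups lie above $u$, in the window of $u$, and in $F_v$, respectively. The order within each group is kept.

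Applying $\varphi$ to descending paths with $\nu+1$ links shows that the last assertion of (W3) also holds in $M''$.

**Verifying (†).** Given $Y$, choose a navigable path for each $\leadsto$-related pair in $S\cup Y$. Removing $X$ cuts such a path into $O(w)$ paths of $F$. Each of these consists of an ascending and a descending part. Each part meets each highway in at most one run, and by (W3) each of its stretches outside the highways has at most $\nu+1$ elements.

After discarding the interiors of the highway runs, $O(w^2)$ elements of each chosen path remain. Let $Z$ consist of $S\cup Y$ and the remaining elements of all $O(w^2)$ paths. Then $|Z|\le W$ for suitable $c_0$.

The map $\varphi$ preserves all links outside the runs. Each run can be replaced by the part of the same highway between the images of its ends, and this part has the same direction. So $\varphi$ preserves $\leadsto$ on $S\cup Y$. This proves (†) and contradicts minimality.

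A descending path therefore contains at most $W+1$ elements outside $X$ with a given interface and window. So $F$ has $2^{w^{O(1)}}$ levels, and (1) bounds the size of the witness by $2^{w^{O(1)}}$. This completes the upper bounds of Theorem 4.4.

## Appendix B. Lower Bound Constructions

At rank 0, take a precondition with $w$ unrelated source vertices and no postcondition. Disjoint unions of models are models, so a counterexample exists, and it has at least $w$ elements. The other ranks need two lemmas.

### B.1 Completing a Partial Model

For an inhabited class $C$, let $\ell^*(C,\rho)\ge\ell(C,\rho)$ be the least number of $\rho$-neighbors of a $C$-element in any model.

**Lemma B.1 (Completion).** Let $G$ be a finite typed graph without loops, parallel or antiparallel links, or containment cycles. Suppose that the roles at each vertex form a feasible star. Then $G$ is an induced subgraph of a model $M$ such that:

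1. containment paths of $M$ between vertices of $G$ stay in $G$;
2. a vertex of class $C$ with between $1$ and $\ell(C,\rho)$ $\rho$-neighbors in $G$ has exactly $\ell^*(C,\rho)$ of them in $M$.

*Proof.* For each vertex $v$ choose a separate model $M_v$ with an element, also called $v$, that realizes its star.

First arrange the degrees in item 2, one role $\rho$ at a time. If $\rho$ is an inverse containment, the degree is already $1=\ell^*(C,\rho)$. Otherwise add a disjoint model with a $C$-element $z$ that has $\ell^*(C,\rho)$ $\rho$-neighbors, and exchange the $\rho$-neighbors of $v$ and $z$. No other degree changes. If $\rho$ is a containment, whole subtrees move between different trees, so no cycle arises.

Next remove loops by passing to the double cover. It has elements $(x,i)$ for $i\in\{0,1\}$ and a link $((x,i),e,(y,1-i))$ for each link $(x,e,y)$. Degrees and acyclicity are preserved. Keep one copy of $v$ as the distinguished element.

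For each link $(v,e,v')$ of $G$, reserve a link $(v,e,y)$ of $M_v$ and a link $(y',e,v')$ of $M_{v'}$. The degrees allow us to do this without reserving a link twice. Replace the two links by $(v,e,v')$ and $(y',e,y)$. All degrees are unchanged, no duplicate link arises, and $G$ is induced.

It remains to follow chains of containers. From a vertex of $G$, the chain follows $G$ until it reaches a vertex $v$ with no container in $G$. It then runs through the old proper ancestors of $v$ in $M_v$, whose incoming containment links are unchanged, and stops. This proves item 1.

Any other chain follows old links until it stops, reaches $G$, or passes from some $y$ to $y'$. In the last case $y'$ is an old proper ancestor of $v'$, so the chain again stops. Hence there is no containment cycle. ∎

### B.2 Forcing Trees

We use attribute values as *colors* and also allow uncolored elements. A *law* is a universal sentence $\forall x_1\dots x_s\,(A\to B)$. Here $A$ is a conjunction of direct links, indirect links and color conditions, and $B$ is a Boolean combination of equalities and color conditions.

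The violations of a law are the matches of finitely many source patterns with at most $s$ vertices, obtained by identifying variables in all possible ways. Turn each pattern into a rule that creates an `Alarm` element. Let the only postcondition add one `Alarm` vertex to a source-only precondition. The counterexamples are then exactly the models that match the precondition and satisfy the laws.

A *grammar* has finitely many colors, one of them initial. Each color $c$ has an arrival $(\rho_c,C_c)$ and is available only to class $C_c$. It also has at most two *calls*. A call is a nonempty set $Z$ of non-initial colors with a common role $\rho_Z$. The calls of one color are disjoint, and the initial color has a call. The star formed by $C_c$, the role $\rho_c^-$ and the roles of the calls of $c$ must be feasible.

Calls are of two kinds.

- A grammar may have a set of *climbing colors*, which then contains the initial color. A climbing color has at most one *climbing call*. This call consists of climbing colors, and its role is the inverse of a navigable association. A climbing color without a climbing call is *final*. The initial color is not final.
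- Every other call is *forced*. It contains no climbing color, and its role occurs at most $\ell(C_c,\rho_Z)$ times in the star of $c$.

If the color of $x$ has the call $Z$, a *$Z$-successor* of $x$ is a $\rho_Z$-neighbor with a color in $Z$. A *derivation* is a finite colored tree with an initial root, whose vertices have one child per call, each a successor for that call. We always let colors record depth modulo 3. The successors in a derivation are then exactly the children.

With two grammars, an element carries at most one color from each. A *gluing* identifies some non-climbing leaves of a derivation of the first grammar, one-to-one, with pairwise non-adjacent vertices of the same classes in a derivation of the second. It is *admissible* if:

- it has no containment cycle and all its stars are feasible;
- each $C$-vertex with a forced call $Z$ still has at most $\ell(C,\rho_Z)$ $\rho_Z$-neighbors.

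**Lemma B.2 (Forcing).** Take one or two grammars and finitely many laws about colored elements, each with at most $s$ variables. One can construct a single-layer specification of width $s+O(1)$ such that:

(a) every counterexample satisfies the laws and contains a derivation of each grammar as a subgraph;

(b) a counterexample exists if the laws hold in some derivation (for one grammar) or some admissible gluing (for two).

*Proof.* For each grammar, the precondition asks for an initial element $x$. If there are climbing colors, it also asks for a final element $y$ with $y\leadsto x$. Add these laws:

1. An element of color $c$ with a forced call $Z$ has fewer than $\ell^*(C_c,\rho_Z)$ $\rho_Z$-neighbors without a color in $Z$.
2. If an element with a climbing call $Z$ has a container, that container is a $Z$-successor.
3. Within one grammar, no element is a successor of two different elements.

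For (a), start at $x$ and repeatedly choose one successor per call. Law 1 supplies successors for forced calls. The climbing calls follow the chain of containers of $x$. This chain contains the final element $y$, so law 2 supplies successors until the first final element is reached. No element is chosen twice, by law 3, the disjointness of calls, and the absence of the initial color from all calls. The model is finite, so we obtain a derivation.

For (b), apply Lemma B.1 to the derivation or gluing $G$, and leave all new elements uncolored. The given laws hold because the colored part has the same links and the same $\leadsto$ as $G$. Law 1 holds by item 2 of that lemma. Law 2 holds because containers are unique. Law 3 holds because successors are children, which remains true in a gluing since identified vertices are non-adjacent in both derivations. The precondition matches in $G$. ∎

Our grammars use two building blocks.

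- **Walks.** To *call a forced walk*, give its positions fresh colors, each calling the next.
- **Rails.** A *rail* goes around a spine repeatedly, in rounds of at least two arcs. The vertex at the start of each round is a *cell* and carries a symbol. By storing an automaton state in the colors, we make the rails spell exactly the words of a prescribed regular language, delimited by $\vdash$ and $\dashv$. On a climbing spine, the rail's colors are the climbing colors.

If rounds start with a given site, each cell may also call a forced walk that begins with a shoot of that site. The definition of a shoot makes this call forced and keeps a forced rail call forced.

### B.3 Ranks 1, 2 and 3

Fix $n$ and put $N=2^n$. A *register* is a sequence of bit pairs $p_j=(b_j,c_j)$, for $0\le j<N$, with $c_0=1$ and $c_{j+1}=b_j\wedge c_j$. Its value is $\sum_j b_j2^j$. It is *full* if its last pair is $(1,1)$, which means that its value is $2^N-1$. A second register *follows* it if $b'_j=b_j\oplus c_j$ for all $j$. This adds one modulo $2^N$. Passing from value zero to a full register therefore takes at least $2^N-1$ steps.

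Below, the grammars do not depend on $n$, and each law has $O(n)$ variables.

**Rank 1.** Use a rail along any spine. Laws forbidding factors of $O(n)$ symbols force it to spell

$$\vdash\ \beta_0\,p_0\ \beta_1\,p_1\ \cdots\ \beta_{N-1}\,p_{N-1}\ \dashv,$$

where $\beta_j$ is the $n$-bit numeral for $j$ and the $p_j$ form a register. These laws fix the first numeral and carry, relate each numeral and pair to the next, and require $\dashv$ exactly after the pair with numeral $1^n$. Such a rail exists and has at least $2^n$ elements.

**Rank 2.** Let $q$ be the arrival of the comb. Write each register as above, on a rail along the navigable forced spine, with cells at $q$. By (D), all links of these rails point the same way. Join the registers into a chain as follows.

- If $q$ is lateral, use a main rail along the spine from whose shoot $q$ is reached. Each main cell calls the forced walk to $q$, where its register begins.
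- Otherwise, the last cell of each register but the final one calls a closed forced walk through a non-navigable role. The next register begins at the end of this walk.

Colors mark the first and the last register.

In a derivation, two distinct register cells are related by $\leadsto$, in one direction or the other, exactly when they belong to the same register. In the second case this holds because non-navigable links separate the registers. In the first case a register is attached only by the link entering its first cell, and this link has the role of $q$. So either no directed containment path leaves any register, or none enters any register.

Consecutive registers have end cells connected by a bounded pattern of successor steps. A law can therefore select these end cells, reach a pair cell in each register by an indirect link, and compare the two preceding numerals. When they agree, it requires $b'=b\oplus c$. Further laws make the first register zero and the last one full.

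The chain that counts from $0$ to $2^N-1$ satisfies these laws. Every counterexample contains at least $2^N=\exp_2(n)$ registers.

**Rank 3.** A fork gives two closed forced walks from $q$, one starting with the site and the other with the shoot. A vertex with arrival $q$ may call both, using disjoint colors, or neither. Derivations are thus subdivided binary trees. Label their nodes by the productions

$$\mathit{Count}\to(\mathit{Reg},\mathit{Split})\mid(\mathit{Reg},\mathit{Stop}),\qquad \mathit{Split}\to(\mathit{Count},\mathit{Count}),$$

where $\mathit{Stop}$ is a leaf. A $\mathit{Reg}$ node either has two $\mathit{Reg}$ children or is a leaf carrying a bit pair. The root is a $\mathit{Count}$ node. Laws require that:

- each maximal $\mathit{Reg}$ tree has all leaves at depth $n$, and these form a register from left to right;
- the register of the root is zero;
- the registers of the two $\mathit{Count}$ nodes below a $\mathit{Split}$ follow the register of the $\mathit{Count}$ node above it;
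- $\mathit{Stop}$ occurs only beside a full register.

Each law inspects at most two paths of length $O(n)$. The tree that stops at the first full register on every branch satisfies them. Every counterexample contains a complete binary tree of $\mathit{Count}$ nodes of depth $2^N-1$, so it has at least $2^{2^N-1}$ elements.

In each case Lemma B.2 gives a specification of width $O(n)$ with a fixed number of attribute values. Hence $K_{MM}(w)\ge\exp_\kappa(\Omega(w))$.

### B.4 Rank ∞

Post's correspondence problem [16] is undecidable: given pairs $(u_i^1,u_i^2)$ of nonempty words, is there a nonempty index sequence for which the two concatenations agree? We reduce it to verification.

In case (L2) we may assume $\rho^-\ne\sigma'$. Otherwise $(C;\rho^-,\rho^-)$ is feasible, and (L1) applies with $\sigma=\rho$.

Grammar 1 is a rail along the spine from whose shoot $(\rho,C)$ is reached. Each cell calls the forced walk to $(\rho,C)$, and the end of this walk is the cell's *tip*. In case (L1), grammar 2 is built in the same way from $(\sigma,C)$. In case (L2), it is a rail whose rounds start with the given site, and each cell is its own tip.

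Rail $h\in\{1,2\}$ spells words of the form

$$\vdash\ i_1\,u^h_{i_1}\ \cdots\ i_j\,u^h_{i_j}\ \dashv\qquad(j\ge1).$$

Indices and letters are two disjoint *kinds* of symbols. For cells $x$ of grammar 1 and $y$ of grammar 2, write $x\sim y$ if they share a tip. Impose these laws:

1. If $x$ and $y$ both carry $\vdash$, every tip of $x$ equals every tip of $y$.
2. If $x\sim y$, they carry the same symbol.
3. For each kind, suppose $x\sim y$ and they carry $\vdash$ or a symbol of that kind. Let $x'$ and $y'$ be the next cells that carry $\dashv$ or a symbol of that kind. Then every tip of $x'$ equals every tip of $y'$.

The distances in law 3 are bounded in terms of the instance, so finitely many laws suffice.

A counterexample contains derivations of both grammars. By induction along the rails, their index sequences agree and their letter sequences agree. This gives a solution of the instance.

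Conversely, given a solution, take the two corresponding derivations. Match equal end markers, and for each kind match the symbols in order. Identify the tips of matched cells. Each cell has one tip, and $\sim$ is exactly this matching, so the laws hold.

The gluing is admissible. The stars at identified vertices are contained in the feasible star of the ladder. The condition $\rho^-\ne\sigma'$ keeps the degrees of forced calls unchanged. A containment cycle would have to cross from the first rail to the second along one connecting path and return along another. This is impossible, since all connecting paths have the same nonempty sequence of roles.

By Lemma B.2, a counterexample exists exactly when the instance has a solution. A computable bound on $K_{MM}$ would decide this by enumeration of models.

All constructions in B.3 and B.4 use one layer, and they use indirect links only for climbing spines and combs. Neither exists without navigable associations. This completes the proof of Theorem 4.4. ∎

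## Appendix C. Proof of Theorem 5.1

We use two published results.

- For each $t$, satisfiability of monadic second-order (MSO) sentences on finite labeled graphs of treewidth at most $t$ is decidable [13].
- Graphs of unbounded treewidth contain every grid as a minor [14].

**Bounded treewidth.** A firing is described by a tree of rules, of which there are finitely many, and a bounded tuple of source elements. By induction on layers, a first-order formula over the source and $\leadsto$ states that such a description is a firing. Both NACs and the condition "exactly one candidate" can be expressed in this induction.

Being a counterexample is therefore MSO-definable, as is being a model. We can decide whether a counterexample exists. If one does, we find it by enumeration and return its size as a cutoff.

**Unbounded treewidth.** Let $\nu$ be the number of arrivals. Some model contains a $2\times j$ grid as a minor, with $j>2\nu+4$. That grid has maximum degree three, so the model contains a subdivision of it. This gives two disjoint paths joined by $j$ disjoint connecting paths.

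Call an arc $(\rho,C)\to(\rho',C')$ *free* if $(C;\rho^-,\rho')$ is feasible. Traverse each of the two paths. At all but at most $\nu$ of its inner vertices, the entering arrival recurs later on the path. The arc taken at such a vertex lies on a closed walk of free arcs. Some connecting path has both ends at such vertices.

Repeat the construction of B.4, case (L2). Use the two closed walks for the rails and the connecting path for the walk to the tips, with no climbing colors. All required stars are feasible. The only defect is that the calls need not be forced.

Forcedness, and the related degree condition on gluings, were used only for law 1 in the proof of Lemma B.2. Replace that law by rules that create an `Alarm` whenever an element of color $c$ has no $Z$-successor for one of its calls $Z$. A NAC expresses this directly.

Under the blocking reading, use a separate target class of tokens for each color $c$ and call $Z$. In the first layer, create one token for each element of color $c$, and one for each pair consisting of such an element and a $Z$-successor. Since colors record depth modulo 3, we have $c\notin Z$. An element of color $c$ is thus traced to exactly one such token if and only if it has no $Z$-successor. A second-layer rule matches that element, resolves a backward link to the token, and creates an `Alarm`.

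Both directions of the reduction now go through. It uses no indirect links, and its property is in G-BPP. ∎

## References

[1] L. Lúcio. Tractable verification of model transformations: a cutoff-theorem approach for DSLTrans. arXiv:2604.18792, 2026.

[2] B. Barroca, L. Lúcio, V. Amaral, R. Félix, V. Sousa. DSLTrans: a Turing incomplete transformation language. *Software Language Engineering*, Springer, 2011.

[3] L. Lúcio, B. Barroca, V. Amaral. A technique for automatic validation of model transformations. *MODELS*, 2010.

[4] B. J. Oakes, J. Troya, L. Lúcio, M. Wimmer. Full contract verification for ATL using symbolic execution. *Software and Systems Modeling* 17, 2018.

[5] A. Abadi, A. Rabinovich, M. Sagiv. Decidable fragments of many-sorted logic. *Journal of Symbolic Computation* 45, 2010.

[6] N. Elad, S. Shoham. Decidability results for fragments of first-order logic via a symbolic model property. arXiv:2605.05840, 2026.

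[7] N. Immerman, A. Rabinovich, T. Reps, M. Sagiv, G. Yorsh. The boundary between decidability and undecidability for transitive-closure logics. *CSL*, 2004.

[8] I. Boneva, B. Groz, J. Hidders, F. Murlak, S. Staworko. Static analysis of graph database transformations. *PODS*, 2023.

[9] A. Amarilli, M. Benedikt. Finite open-world query answering with number restrictions. arXiv:2003.02521, 2020.

[10] H. Björklund, W. Martens, T. Schwentick. Conjunctive query containment over trees using schema information. *Acta Informatica* 55, 2018.

[11] V. Gutiérrez-Basulto, Y. Ibáñez-García, R. Kontchakov, E. V. Kostylev. Queries with negation and inequalities over lightweight ontologies. *Journal of Web Semantics* 35, 2015.

[12] W. Charatonik, Y. Guskov, I. Pratt-Hartmann, P. Witkowski. Two-variable first-order logic with counting in forests. *LPAR*, 2018.

[13] B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.

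[14] N. Robertson, P. D. Seymour. Graph minors V: excluding a planar graph. *Journal of Combinatorial Theory B* 41, 1986.

[15] D. Seese. The structure of the models of decidable monadic theories of graphs. *Annals of Pure and Applied Logic* 53, 1991.

[16] E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the American Mathematical Society* 52, 1946.
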